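# The Oracle Complexity of Convex Optimization with Max-Scaled Quantized Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to store a gradient in few bits is to divide it by its largest entry and round to a fixed grid. Entries more than $2^b$ times smaller than the largest then underflow. Convergence bounds for such gradients lose a factor polynomial in the dimension $d$, and it has been unknown whether a better algorithm can avoid this loss. We answer the question for smooth strongly convex functions with condition number $\kappa$, through new algorithms and lower bounds for all randomized algorithms.

Suppose $\kappa$ is superpolylogarithmic and subpolynomial in $d$. For fixed $b$, rounding to nearest requires $d^{\Theta(1)}$ queries, whereas stochastic rounding has complexity $2^{(1+o(1))\sqrt{\frac12\log\kappa\,\log d}}$. Thus the usual $\sqrt d$ factor for stochastic rounding is removable, and the two rounding rules are superpolynomially separated. For integer formats with $b=\beta\log d$, both rules have complexity $\kappa^{\lceil 1/(2\beta)\rceil/2+o(1)}$ away from the jumps of this exponent.

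## 1 Introduction

Low-precision training represents a gradient by one scale factor and a short code for each coordinate. The scale is commonly the largest absolute entry, as in ternary gradients (Wen et al., 2017) and absmax integer formats. A few large coordinates can then erase all the others. Underflow and outliers are familiar obstacles in practice (Micikevicius et al., 2018; Dettmers et al., 2022), and stochastic rounding is a common remedy (Gupta et al., 2015).

Existing guarantees pay for this effect through the dimension. Suppose the grid spacing is $2^{-b}$ times the largest entry. Stochastic rounding is unbiased and inflates the second moment by at most $1+2^{-b}\sqrt d$. Accelerated SGD therefore needs $O((1+2^{-b}\sqrt d)\sqrt\kappa\log(1/\varepsilon))$ queries (Vaswani et al., 2019). Rounding to nearest still permits greedy coordinate descent, which needs $O(d\kappa\log(1/\varepsilon))$ queries.

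These bounds treat every gradient as if it had the worst possible outliers. An algorithm, however, chooses its query points and may look for points where the gradient has no outliers. To our knowledge, no lower bound for these quantizers goes beyond the $\Omega(\sqrt\kappa)$ bound for exact gradients. We determine how many queries are needed.

**Our setting.** We minimize a $1$-smooth, $(1/\kappa)$-strongly convex function $f:\mathbb R^d\to\mathbb R$. A query at $x$ returns $\mathcal Q(\nabla f(x))$. The quantizer scales by the largest entry and rounds to a grid whose smallest positive element is $2^{-b}$. It rounds either to nearest (RN) or stochastically (SR). The algorithm is otherwise unrestricted. We write $T_{\rm RN}$ and $T_{\rm SR}$ for the number of queries needed to reduce the distance to the minimizer by a factor $\kappa$.

**Notations.** Logarithms are in base 2, and $\|\cdot\|$ is the Euclidean norm. The symbols $c,C$ denote positive absolute constants, and $\lesssim,\asymp$ hide such constants. Throughout, $d,\kappa\ge2$ and $0<\varepsilon\le1/2$.

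**Our main results.** For $(\log d)^{\omega(1)}\le\kappa\le d^{o(1)}$, our bounds give the following.

- **Stochastic rounding.** If $b=o(\log d)$, then
$$\log T_{\rm SR}=(1+o(1))\Big(\sqrt{b^2+\tfrac12\log\kappa\,\log d}-b\Big).$$
Even ternary gradients allow optimization in $d^{o(1)}$ queries. The formula is the same for integer and floating-point grids with the same $b$.
- **Rounding to nearest.** For integer formats,
$$\log T_{\rm RN}\asymp\log\kappa\cdot\Big(1+\frac{\log d}{b+\log\kappa}\Big).$$
At fixed $b$, every algorithm needs polynomially many queries in $d$.
- **Thresholds in the bit width.** For integer formats, the complexity is $\kappa^{1/2+o(1)}$ when $b/\log d$ tends to a limit above $1/2$. It is $\kappa^{1+o(1)}$ for limits between $1/4$ and $1/2$, it is $\kappa^{3/2+o(1)}$ between $1/6$ and $1/4$, and so on.

Theorems 4.1 and 4.2 give the upper bounds, and Theorems 4.3 and 4.4 give the lower bounds. All four are nonasymptotic.

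## 2 Related Work

**Quantized gradient methods.** QSGD (Alistarh et al., 2017) and TernGrad (Wen et al., 2017) use stochastic rounding after normalization. Mishchenko et al. (2019) analyze normalization by general norms, including the maximum norm. Horváth et al. (2022) show that geometrically spaced levels have much smaller variance than uniform ones. Beznosikov et al. (2023) treat biased compressors. The resulting rates depend on the quantizer through a worst-case variance or contraction constant. Our algorithms improve on these rates by controlling the gradients that get quantized.

**Lower bounds under compression.** He et al. (2023) prove lower bounds for the worst compressor with a given variance or contraction constant. Mayekar and Tyagi (2020) prove lower bounds for the best quantizer with a given bit budget. Neither result determines the complexity of a specified number format. Error feedback (Seide et al., 2014) and random rotations (Suresh et al., 2017) act on the gradient before it is rounded, so they use a stronger oracle than ours.

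**Relative gradient errors.** Polyak (1987) studies errors of Euclidean norm at most $\alpha\|\nabla f(x)\|$ with $\alpha<1$. Acceleration is retained for $\alpha\lesssim\kappa^{-1/2}$ (Vasin et al., 2025) and, more recently, for $\alpha\lesssim\kappa^{-1/4}$ (Vasin, Tyurin and Gasnikov, 2026). Vasin and Gasnikov (2026) prove a lower bound for linear-span methods in this model. An integer format guarantees $\alpha<1$ only when $b\ge\frac12\log d-O(1)$. These upper bounds already cover the case $J=1$ of Theorem 4.1. Our subject is the range of smaller $b$.

**Techniques.** The upper bounds use the Pasch–Hausdorff envelope (Bauschke and Combettes, 2017) and inexact accelerated proximal gradient steps (Beck and Teboulle, 2009; Schmidt et al., 2011). Accelerating on an envelope follows Catalyst (Lin et al., 2015). Counting active coordinates through a margin in the $\ell_1$ threshold is related to the homotopy analysis of Xiao and Zhang (2013). The lower bounds use chain functions (Nesterov, 2004) with hidden random directions (Woodworth and Srebro, 2016; Carmon et al., 2020). Inserting inner chains into an outer chain appears in min-max lower bounds (Li et al., 2021). In our construction, it is underflow that forces the algorithm to traverse the inner chains.

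## 3 Theoretical Setup

### 3.1 Quantization Operation

**Definition 3.1 (Format).** A *format of range* $b\ge0$ is a finite symmetric set $\Gamma\subset[-1,1]$ containing $0$ and $1$, whose smallest positive element is $2^{-b}$ and whose consecutive positive elements have ratio at most $2$.

For integer $b$, the *integer format* is $2^{-b}\mathbb Z\cap[-1,1]$. It uses $b+O(1)$ bits per coordinate, and $b=0$ gives ternary gradients. The *power-of-two format* is $\{0\}\cup\{\pm2^{-i}:0\le i\le b\}$. It uses $\log(b+1)+O(1)$ bits. Binary floating-point grids, divided by their largest element, also satisfy the definition.

**Definition 3.2 (Rounding).** The quantizer $\mathcal Q$ maps each coordinate of $u$ into $\|u\|_\infty\Gamma$.

- **RN** returns a nearest element, with a fixed tie rule on $\Gamma$.
- **SR** returns one of the two neighboring elements, with mean $u_i$, independently across coordinates and queries.

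Both rules preserve $\|u\|_\infty$ and commute with multiplication by positive scalars.

### 3.2 Problem Model

**Assumption 3.3.** The function $f:\mathbb R^d\to\mathbb R$ is $(1/\kappa)$-strongly convex and has a $1$-Lipschitz gradient. Its minimizer is $x^*$.

An algorithm knows $d$, $\kappa$ and $\mathcal Q$. It chooses queries adaptively, may be randomized, and observes only the quantized gradients. Its output $\hat x$ is an *$\varepsilon$-solution* if $\|\hat x-x^*\|\le\varepsilon\|x^*\|$. The complexity $T_{\mathcal Q}$ is the least query budget with which some algorithm finds a $(1/\kappa)$-solution with probability at least $2/3$ for every such $f$.

## 4 Main Theory

Each bound is stated in terms of an integer $J\ge1$, which counts the scales of gradient entries that must be handled one inside another.

### 4.1 Rounding to Nearest

**Theorem 4.1 (Integer formats, an upper bound).** Suppose the format is the integer format and
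$$2^b\ge C\kappa^6\log(\kappa d)\,d^{1/(2J)}.$$
Then a deterministic algorithm finds an $\varepsilon$-solution with at most
$$\big(C\sqrt\kappa\log(\kappa d)\big)^J\log(\kappa d/\varepsilon)$$
queries. This holds for RN and for every realization of SR.

For $J\ge2$, the theorem allows quantizers that erase almost all the Euclidean norm of some gradients. Nevertheless, for fixed $J$ the query bound is polylogarithmic in $d$.

### 4.2 Stochastic Rounding

**Theorem 4.2 (Stochastic rounding, an upper bound).** Consider SR with any format of range $b$. Suppose
$$2bJ+\tfrac12J(J-1)\log\kappa\ge\log d.$$
Then an algorithm finds an $\varepsilon$-solution with probability at least $2/3$ using at most
$$\kappa^{10}\big(C\sqrt\kappa\log(\kappa d)\big)^J\log^4(\kappa d/\varepsilon)$$
queries.

The term quadratic in $J$ comes from averaging. Repeating a query $N$ times extends the effective range by about $\log N$. An outer loop can afford many repetitions, because each of its steps already pays for all the inner loops.

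### 4.3 Lower Bound Analysis

The next two theorems hold for every format of range $b$, every $\kappa\ge4000$, and an absolute constant $C_1$.

**Theorem 4.3 (Rounding to nearest, a lower bound).** If
$$\log d\ge2b(J-1)+C_1J\log\kappa,$$
then $T_{\rm RN}\ge(c\sqrt\kappa)^J$.

**Theorem 4.4 (Stochastic rounding, a lower bound).** If
$$\log d\ge2b(J-1)+\tfrac12J(J-1)\log\kappa+C_1J\log\kappa,$$
then $T_{\rm SR}\ge(c\sqrt\kappa)^J$.

Both bounds are caused by underflow alone. Adding grid points above $2^{-b}$ does not affect them.

### 4.4 Matching the Bounds

**Corollary 4.5.** Let $d\to\infty$ with $\log\log d=o(\log\kappa)$ and $\log\kappa=o(\log d)$.

1. For any formats with $b=o(\log d)$,
$$\log T_{\rm SR}=(1+o(1))\Big(\sqrt{b^2+\tfrac12\log\kappa\,\log d}-b\Big).$$
2. For integer formats, $\log T_{\rm RN}\asymp\log\kappa\,\big(1+\frac{\log d}{b+\log\kappa}\big)$.
3. For integer formats with $b/\log d\to\beta\in(0,\infty)$ and $1/(2\beta)\notin\mathbb Z$, both $T_{\rm RN}$ and $T_{\rm SR}$ equal $\kappa^{\lceil1/(2\beta)\rceil/2+o(1)}$.

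**Integer versus floating-point formats.** Take $\kappa=\log d$ in Theorems 4.3 and 4.4. If $b=o(\log d)$, we can let $J\to\infty$, so no query bound polynomial in $\kappa$ and $\log d$ is possible. By Theorem 4.2, range $b\ge\frac12\log d$ suffices for such a bound under SR. The required number of bits per coordinate is therefore $\Theta(\log d)$ for integer formats and $\log\log d+O(1)$ for power-of-two formats with SR.

## 5 Proof Overview

**A proof roadmap.** To see the small entries of a gradient, an algorithm must first remove the large ones. Removing them is itself an optimization problem, and it must be solved again after each step on the small entries. Each scale therefore costs a factor $\sqrt\kappa$.

**Step 1: Nested envelopes.** The minimizer of $f(z)+\tau\|z-y\|_1$ has gradient entries at most $\tau$. The optimal value is a smooth convex function of $y$. We choose thresholds $\tau_0<\dots<\tau_J$ and solve the problem at threshold $\tau_j$ by accelerating on the envelope at threshold $\tau_{j+1}$. Gradients of that envelope have small entries, so the oracle reports them with small absolute error. Appendices A and B give the details.

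**Step 2: A tree of chains.** The hard function contains a chain of length $k\asymp\sqrt\kappa$. Every node of the chain starts a child chain, down to depth $J$. Child chains use far fewer coordinates than their parents, so their gradient entries are far larger. Until a child chain is finished, the next direction of its parent chain underflows. The algorithm must then discover about $k^J$ directions in depth-first order. Appendix C gives the construction.

**Challenge I: Errors on all coordinates.** A small error on each of $d$ coordinates may have large Euclidean norm, which an accelerated method cannot tolerate.

**Our strategy.** The proximal step discards errors on coordinates well below the threshold. We bound the number of remaining coordinates by the amount by which the gradient exceeds a slightly lower threshold. Raising the threshold a little in each round then gives geometric progress.

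**Challenge II: Queries that defeat underflow.** An algorithm could move a coordinate until its partial derivative lies on a rounding boundary, and then detect an arbitrarily small signal.

**Our strategy.** The chains read each coordinate through a smooth clipping function. A coordinate moved that far carries no hidden signal in its partial derivative. The clipping is mild enough to preserve strong convexity. Under SR, a small random set of coordinates still leaks, and we account for it by counting transcripts.

## 6 Conclusion

We have characterized the cost of max-scaled gradient quantization in smooth strongly convex optimization. A polynomial dependence on the dimension is unavoidable under rounding to nearest at fixed range. Under stochastic rounding, it can be replaced by a subpolynomial dependence whose exponent we identify to first order.

**Limitations.** The lower bounds require $d$ to be at least a large power of $\kappa$, and our constants are not intended for numerical prediction. For RN with $b=o(\log d)$, we determine $\log T$ only up to a constant factor. The oracle supplies no function values and permits no processing before rounding.

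# Appendix

Appendix A proves two standard tools in the form we need. Appendix B proves Theorems 4.1 and 4.2. Appendix C, whose notation is independent of A and B, proves Theorems 4.3 and 4.4. Appendix D proves Corollary 4.5.

## A Initial Study

### A.1 The Envelope

For $t>0$, define
$$f_t(y)=\min_z\{f(z)+t\|z-y\|_1\},\qquad E_t(y)=\operatorname{dist}\big(\nabla f(y),[-t,t]^d\big).$$
Let $p_t(y)$ be the minimizer in the first definition. The distance in the second is Euclidean. The function $E_t(y)$ is $1$-Lipschitz in $y$, nonincreasing in $t$, and at most $\|\nabla f(y)\|$.

**Lemma A.1.**

1. $\|\nabla f(p_t(y))\|_\infty\le t$ and $\|p_t(y)-y\|\le\kappa E_t(y)$.
2. The function $f_t$ is convex and $1$-smooth, with $\nabla f_t(y)=\nabla f(p_t(y))$.
3. For $s\ge t$, the function $\Phi(z)=f_s(z)+t\|z-y\|_1$ is minimized at $p_t(y)$, and
$$\|p_s(z)-p_t(y)\|^2\le2\kappa\big(\Phi(z)-\min\Phi\big).$$

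*Proof.* Write $p=p_t(y)$ and $u=\nabla f(p)$. Optimality gives $\|u\|_\infty\le t$ and $\langle u,y-p\rangle=t\|y-p\|_1$. Let $\bar u$ be the projection of $\nabla f(y)$ onto $[-t,t]^d$. Since $\langle\bar u,y-p\rangle\le\langle u,y-p\rangle$,
$$\kappa^{-1}\|y-p\|^2\le\langle\nabla f(y)-u,y-p\rangle\le\langle\nabla f(y)-\bar u,y-p\rangle\le E_t(y)\|y-p\|.$$
This proves part 1.

For all $y'$ and $z$,
$$f(z)+t\|z-y'\|_1\ge f(p)+\langle u,z-p\rangle+\langle u,y'-z\rangle=f_t(y)+\langle u,y'-y\rangle.$$
Choosing $z=p+y'-y$ also gives $f_t(y')\le f_t(y)+\langle u,y'-y\rangle+\frac12\|y'-y\|^2$. These two bounds prove part 2.

Let $\Psi(z)=f(z)+t\|z-y\|_1$. The triangle inequality and $s\ge t$ give $\Psi(p_s(z))\le\Phi(z)\le\Psi(z)$. Part 3 follows from the strong convexity of $\Psi$. ∎

### A.2 Inexact Acceleration

Let $F$ be convex and $1$-smooth, let $P$ be convex and finite, and let $z^*$ minimize $\Phi=F+P$. Starting from $v_0=x_0$, with $\theta_l=2/(l+2)$, iterate
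$$
\begin{aligned}
w_l&=(1-\theta_l)x_l+\theta_lv_l,\\
x_{l+1}&=\arg\min_z\big\{P(z)+\langle g_l,z\rangle+\tfrac12\|z-w_l\|^2\big\},\\
v_{l+1}&=x_l+(x_{l+1}-x_l)/\theta_l,
\end{aligned}\tag{A.1}
$$
where $g_l=\nabla F(w_l)+e_l$.

**Lemma A.2.** Let $n\ge3$, $\delta=1/(4n^2)$, $\gamma\ge0$ and $R=\|x_0-z^*\|$. Suppose that
$$\|e_l\|\le2\delta(\|w_l-z^*\|+\gamma)\quad\text{whenever}\quad\|w_l-z^*\|\le2(R+\gamma).$$
Then all $x_l,w_l$ with $l\le n$ are within $2(R+\gamma)$ of $z^*$, and
$$\Phi(x_n)-\Phi(z^*)\le8(R+\gamma)^2/n^2.$$

*Proof.* The subproblem in (A.1) is $1$-strongly convex. Together with convexity and smoothness of $F$, this gives, for every $z$,
$$\Phi(x_{l+1})\le\Phi(z)+\tfrac12\|z-w_l\|^2-\tfrac12\|z-x_{l+1}\|^2+\langle e_l,z-x_{l+1}\rangle.$$
Take $z=(1-\theta_l)x_l+\theta_lz^*$. Then $w_l-z=\theta_l(v_l-z^*)$ and $x_{l+1}-z=\theta_l(v_{l+1}-z^*)$. Put $W_0=R$ and, for $l\ge1$,
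$$W_l^2=\tfrac12(l+1)^2\big(\Phi(x_l)-\Phi(z^*)\big)+\|v_l-z^*\|^2.$$
Multiply the inequality by $2/\theta_l^2$, and use convexity of $\Phi$ and $(1-\theta_l)/\theta_l^2=l(l+2)/4$. We obtain
$$W_{l+1}^2\le W_l^2+(l+2)\|e_l\|W_{l+1},$$
and hence $W_{l+1}\le W_l+(l+2)\|e_l\|$.

The points $x_l,w_l$ are convex combinations of $v_0,\dots,v_l$, so they are within $\max_{l'\le l}W_{l'}$ of $z^*$. Induction now gives, for $l\le n$,
$$\max_{l'\le l}W_{l'}+\gamma\le(R+\gamma)\prod_{l'<l}\big(1+2\delta(l'+2)\big)\le(R+\gamma)e^{\delta n(n+3)}\le2(R+\gamma).$$
Both claims follow. ∎

## B Upper Bound Analysis

### B.1 Update Rule

Set
$$n=\lceil16\sqrt\kappa\rceil,\quad\delta=\frac1{4n^2},\quad\zeta=\frac{\delta}{10\kappa^2},\quad m=\Big\lceil\log\frac1\zeta\Big\rceil,\quad I=1+\Big\lceil\frac{\log(4\sqrt d)}{\log\kappa}\Big\rceil,\quad a=\frac{\delta\zeta}{20I}.$$
With $M=Im(n+1)$, we have
$$\sqrt\kappa\le M\lesssim\sqrt\kappa\log(\kappa d),\qquad1/a\lesssim\kappa^4\log(\kappa d).\tag{B.1}$$

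Let $G_0>0$, and choose $\lambda_0,\dots,\lambda_{J-1}\ge1$ with $\prod_j\lambda_j\ge4\sqrt d$. Define
$$\tau_0=\frac{G_0}{4\sqrt d},\qquad\tau_{j+1}=18\kappa^2\lambda_j\tau_j,\qquad G_{j+1}=18\kappa^2G_j.$$
Then $G_j\le4\sqrt d\,\tau_j$ for all $j$, and $G_J\le\tau_J$.

Call $g$ a *$\tau$-estimate* of $u$ if $|g_i-u_i|\le a(|u_i|+\tau)$ for every $i$. Section B.3 obtains such estimates from the oracle.

Define $\mathrm{Flatten}_J(y)=y$. For $j<J$, define two routines.

- $\mathrm{Solve}_j(y,t)$ starts at $x=y$ and repeats the following round $m$ times. Run $n$ steps of (A.1) from $x$, with $P=t\|\cdot-y\|_1$, taking $g_l$ to be a $\tau_j$-estimate of $\nabla f(\mathrm{Flatten}_{j+1}(w_l))$. Then set $x=\mathrm{Flatten}_{j+1}(x_n)$. The routine returns the final $x$.
- $\mathrm{Flatten}_j(y)$ sets $y_0=y$, computes $y_{l+1}=\mathrm{Solve}_j\big(y_l,(1+l/I)\tau_j\big)$ for $0\le l<I$, and returns $y_I$.

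One call to $\mathrm{Flatten}_j$ makes $M$ calls to $\mathrm{Flatten}_{j+1}$ and itself requests at most $M$ estimates.

### B.2 Correctness

**Proposition B.1.** If $\|\nabla f(y)\|\le G_j$, then $y'=\mathrm{Flatten}_j(y)$ satisfies
$$\|\nabla f(y')\|_\infty\le2\tau_j,\qquad\|y'-p_{\tau_j}(y)\|\le\delta E_{\tau_j/2}(y).\tag{B.2}$$
Moreover, if $j<J$, every input passed to $\mathrm{Flatten}_{j+1}$ has gradient norm at most $G_{j+1}$.

*Proof.* We use downward induction on $j$. For $j=J$, the inequality $G_J\le\tau_J$ gives $p_{\tau_J}(y)=y$, and (B.2) holds.

Let $j<J$, and write $\tau=\tau_j$, $s=\tau_{j+1}$ and $h=\tau/I$. In Steps 1–3 we analyze $\mathrm{Solve}_j(y,t)$ for any $t\in[\tau,2\tau]$ and any $y$ with $\|\nabla f(y)\|\le3\kappa G_j$. Put
$$z^*=p_t(y),\qquad u^*=\nabla f(z^*),\qquad E=E_{t-h}(y),\qquad\gamma=\zeta\kappa E.$$
By Lemma A.1, $\|y-z^*\|\le\kappa E$ and $\|u^*\|_\infty\le2\tau\le s/2$. In particular $p_s(z^*)=z^*$ and $\nabla f_s(z^*)=u^*$.

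Every $w$ within $4\kappa E$ of $z^*$ satisfies
$$\|\nabla f(w)\|\le\|\nabla f(y)\|+5\kappa E\le6\kappa\|\nabla f(y)\|\le G_{j+1}.\tag{B.3}$$
The induction hypothesis therefore applies at all such points.

*Step 1: the gradient error.* Fix such a $w$ and let $r=\|w-z^*\|$. Let $u'=\nabla f(\mathrm{Flatten}_{j+1}(w))$, and let $g$ be a $\tau$-estimate of $u'$. Since $E_{s/2}(z^*)=0$, we have $E_{s/2}(w)\le r$. The induction hypothesis gives $\|u'-\nabla f_s(w)\|\le\delta r$, and so $\|u'-u^*\|\le2r$. Also
$$|g_i-u'_i|\le3a\tau+a|u'_i-u^*_i|.$$
We can therefore write
$$g=\nabla f_s(w)+e'+e'',\qquad\|e'\|\le(\delta+2a)r\le r,\qquad\|e''\|_\infty\le3a\tau\le h/2.$$

*Step 2: the error that affects the update.* Put $q=w-y-\nabla f_s(w)-e'$. The next iterate is $y$ plus the soft-thresholding of $q-e''$ at level $t$. Let $A=\{i:|q_i|>t-h/2\}$. Outside $A$, soft-thresholding returns zero with or without $e''$. Replacing $e''$ by its restriction $e''_A$ thus leaves the iterate unchanged.

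We have
$$\|q+\nabla f(y)\|\le\|w-y\|+\|\nabla f_s(w)-u^*\|+\|u^*-\nabla f(y)\|+\|e'\|\le3r+2\kappa E.$$
Consequently,
$$\frac h2\sqrt{|A|}\le\operatorname{dist}\big(q,[-(t-h),t-h]^d\big)\le3(r+\kappa E).$$
Hence $\|e''_A\|\le18aI(r+\kappa E)$. Since $20aI=\delta\zeta$, it follows that
$$\|e'+e''_A\|\le2\delta(r+\gamma).$$

*Step 3: convergence of Solve.* Suppose a round starts at distance $R\le\kappa E$ from $z^*$. Then $2(R+\gamma)\le4\kappa E$, so Step 2 verifies the hypothesis of Lemma A.2 with $F=f_s$. All inputs to $\mathrm{Flatten}_{j+1}$ in this round satisfy (B.3). By Lemma A.2 and part 3 of Lemma A.1,
$$\|p_s(x_n)-z^*\|\le4\sqrt\kappa\,(R+\gamma)/n\le(R+\gamma)/4.$$
The point $\mathrm{Flatten}_{j+1}(x_n)$ is within $\delta\|x_n-z^*\|\le2\delta(R+\gamma)$ of $p_s(x_n)$. So the round ends at distance at most $(R+\gamma)/2\le\kappa E$ from $z^*$. After $m$ rounds, the distance is at most $2^{-m}\kappa E+\gamma$. Therefore
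$$\|\mathrm{Solve}_j(y,t)-p_t(y)\|\le\delta'E_{t-h}(y),\qquad\delta'=2\kappa\zeta=\frac{\delta}{5\kappa}.\tag{B.4}$$

*Step 4: convergence of Flatten.* Now let $\|\nabla f(y)\|\le G_j$. Put $t_l=\tau+lh$ and $E^{(l)}=E_{t_l-h}(y_l)$. As $I\ge2$, we have $E^{(0)}\le E_{\tau/2}(y)\le G_j$.

Since $E_{t_l}(p_{t_l}(y_l))=0$, inequality (B.4) and Lemma A.1 give
$$E^{(l+1)}\le\delta'E^{(l)},\qquad\|y_{l+1}-y_l\|\le2\kappa E^{(l)}.$$
For every $l\ge1$, summing the displacements after $y_1$ yields
$$\|y_l-p_\tau(y)\|\le(1+4\kappa)\delta'E^{(0)}\le\delta E^{(0)}.$$
In particular $\|\nabla f(y_l)\|\le(2+\kappa)G_j\le3\kappa G_j$, which justifies each successive use of (B.4). Taking $l=I$ proves the second bound in (B.2).

Finally, $2\delta'\le1/\kappa$ and $\kappa^I\ge4\sqrt d$, so
$$E^{(I)}\le2^{-I}\kappa^{-I}G_j\le2^{-I}\tau\le h.$$
Since $t_I-h=2\tau-h$, this gives $\|\nabla f(y_I)\|_\infty\le2\tau$. ∎

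### B.3 Final Upper Bounds

One query at $0$ reveals $G_0=\sqrt d\,\|\nabla f(0)\|_\infty$, which lies between $\|\nabla f(0)\|$ and $\sqrt d\,\|x^*\|$. If it is zero, we stop. By (B.2), a call to $\mathrm{Flatten}_0$ returns a point with gradient norm at most $2\tau_0\sqrt d=G_0/2$. We halve $G_0$ and repeat from that point. Since $\|x-x^*\|\le\kappa\|\nabla f(x)\|$, we have an $\varepsilon$-solution after
$$H=\lceil\log(\kappa\sqrt d/\varepsilon)\rceil$$
calls.

In total, level $j$ requests at most $HM^{j+1}$ estimates. By Proposition B.1, each concerns a gradient $u$ with $\|u\|_\infty\le2\tau_{j+1}$. The smallest positive rounding level for $u$ thus satisfies
$$\Delta:=2^{-b}\|u\|_\infty\le36\kappa^22^{-b}\lambda_j\tau_j.\tag{B.5}$$

*Proof of Theorem 4.1.* Take $\lambda_j=4d^{1/(2J)}$. By (B.1), (B.5) and the hypothesis on $b$, we have $\Delta\le a\tau_j$. In the integer format, every coordinate is rounded with error at most $\Delta$. One query therefore gives a $\tau_j$-estimate. The total number of queries is at most $1+2HM^J$. ∎

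*Proof of Theorem 4.2.* Take $\lambda_j=4\cdot2^b\kappa^{(J-1-j)/2}$. The hypothesis gives $\prod_j\lambda_j\ge4\sqrt d$.

By Definition 3.1, the gap between the levels neighboring $u_i$ is at most $\Delta+|u_i|$. The rounding error is centered, is bounded by this gap, and has variance at most $|u_i|(\Delta+|u_i|)$. For the average $g$ of $N$ replies, Bernstein's inequality gives
$$\Pr\big(|g_i-u_i|>a(|u_i|+\tau_j)\big)\le2\exp\Big(-\frac{Na^2(|u_i|+\tau_j)}{3(\Delta+|u_i|)}\Big)\le2\exp\Big(-\frac{Na^2}{3(1+\Delta/\tau_j)}\Big).$$
Put $\Lambda=\ln(6dJHM^J)$. At level $j$, average
$$N_j=\big\lceil3a^{-2}(1+36\kappa^22^{-b}\lambda_j)\Lambda\big\rceil$$
replies. Conditional on all earlier estimates being valid, the next one fails with probability at most $2de^{-\Lambda}$. There are at most $JHM^J$ estimates, so all are valid with probability at least $2/3$.

By (B.1), $N_j\lesssim\kappa^{10}\log^2(\kappa d)\,\Lambda M^{J-1-j}$. Also $\Lambda\lesssim J\log(\kappa d/\varepsilon)$. The total number of queries is at most
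$$1+\sum_{j<J}HM^{j+1}N_j\lesssim J^2\kappa^{10}M^J\log^4(\kappa d/\varepsilon).$$
The factor $J^2$ is absorbed into $C^J$. ∎

## C Lower Bound Analysis

### C.1 The Hard Function

Set
$$k=\lfloor\sqrt{\kappa/1000}\rfloor\ge2,\qquad\mu=\frac1{20k^2},\qquad S=160k^3,\qquad K=3S.$$
For $1\le j<J$, put $q_j=1/3$ under RN and $q_j=1/(64S^2k^{J-j})$ under SR. Define
$$D_J=64S^2Jk,\qquad D_j=D_{j+1}\Big(\frac{144k^2K\lceil2^b\rceil}{q_j}\Big)^2,\qquad\rho_j=\frac{K^{1-j}}{\sqrt{D_j}}.$$
Then
$$\rho_{j+1}/\rho_j\ge144k^22^b/q_j.\tag{C.1}$$

**The tree.** The *nodes* are the words $w$ of length $1\le|w|\le J$ over $\{1,\dots,k\}$. The children of a word $\pi$ are $\pi1,\dots,\pi k$. Write $w^-$ and $w^+$ for the previous and next siblings of $w$, when they exist. Number the nodes from $1$ in depth-first preorder, and call the number $\operatorname{ind}(w)$. There are at most $2k^J$ nodes, and a node of length $j$ has at most $2k^{J-j}$ descendants.

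**The coordinates.** For $1\le j\le J$, give each word $\pi$ of length $j-1$, including the empty word, its own block $B_\pi$ of $D_j$ coordinates. The children of $\pi$ share this block. Since $D_j\ge2kD_{j+1}$, the blocks use at most $2D_1$ coordinates in total. Moreover,
$$\log(2D_1)\le2b(J-1)+CJ\log k+\begin{cases}0&\text{under RN},\\J(J-1)\log k&\text{under SR}.\end{cases}$$
As $k\le\sqrt\kappa$, the blocks fit into $\mathbb R^d$ under the hypotheses of Theorems 4.3 and 4.4.

**The features.** Fix two $C^2$ functions on $\mathbb R$.

- The function $\psi$ vanishes on $(-\infty,0]$, has $\psi'=1$ on $[1,\infty)$, and satisfies $0\le\psi''\le2$.
- The function $\sigma$ is the identity on $[-S,S]$, has $\sigma'=0$ outside $[-2S,2S]$, and satisfies $0\le\sigma'\le1$ and $|\sigma''|\le2/S$. Thus $|\sigma|\le2S$.

For $i\in B_\pi$ with $|\pi|=j-1$, write $\xi_i=x_i/\rho_j$. For each child $w$ of $\pi$, draw $v_w\in\{\pm1\}^{B_\pi}$ uniformly and independently. Define
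$$z_w(x)=\frac1{D_j}\sum_{i\in B_\pi}v_{w,i}\,\sigma(\xi_i),$$
and set $z_\emptyset=3$. For every node, $|z_w|\le2S$.

**The objective.** Define
$$r_w=\begin{cases}K(z_\pi-2)-z_w&\text{if }w=\pi1,\\z_{w^-}-z_w-4&\text{otherwise},\end{cases}$$
and
$$f(x)=\frac\mu2\|x\|^2+\sum_wK^{2-2|w|}\,\psi(r_w(x)).$$
Put $\varphi_w=\psi'(r_w)\in[0,1]$, with $\varphi=0$ for nodes that do not exist. A parent switches its child chain on and off:
$$z_\pi\le1\ \Rightarrow\ \varphi_{\pi1}=0,\qquad z_\pi\ge3\ \Rightarrow\ \varphi_{\pi1}=1.\tag{C.2}$$

Let $c_w=-\varphi_w+\varphi_{w^+}+\varphi_{w1}/K$, so that $|c_w|\le2$. Using $D_j\rho_j^2=K^{2-2j}$, for $i\in B_\pi$ and $|\pi|=j-1$ we obtain
$$\partial_if(x)=\rho_j\Big(\mu\xi_i+\sigma'(\xi_i)\sum_{l=1}^kc_{\pi l}\,v_{\pi l,i}\Big).\tag{C.3}$$

Let $\mathcal G$ be the event that $|\langle v_w,v_{w'}\rangle|\le D_{|w|}/(8k^2)$ for all distinct siblings $w,w'$.

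**Lemma C.1 (Regularity).** On $\mathcal G$, we have $\frac\mu2\mathrm{Id}\preceq\nabla^2f\preceq25\,\mathrm{Id}$. Hence $f/25$ satisfies Assumption 3.3.

*Proof.* The Hessian is the sum of $\mu\,\mathrm{Id}$, a diagonal matrix, and the positive semidefinite matrix
$$\sum_wK^{2-2|w|}\psi''(r_w)\nabla r_w\nabla r_w^\top.$$
The diagonal entries are $\sigma''(\xi_i)\sum_lc_{\pi l}v_{\pi l,i}$, and their absolute values are at most $4k/S=\mu/2$.

For a direction $y$, put $Y_w=K^{1-|w|}\langle\nabla z_w,y\rangle$ and $Y_\emptyset=0$. For a child $w$ of $\pi$,
$$Y_w=D_{|w|}^{-1/2}\sum_{i\in B_\pi}v_{w,i}\sigma'(\xi_i)y_i.$$
On $\mathcal G$, the normalized Gram matrix in each block has norm at most $2$. Thus $\sum_wY_w^2\le2\|y\|^2$.

The quantity $K^{1-|w|}\langle\nabla r_w,y\rangle$ equals $Y_\pi-Y_w$ if $w=\pi1$, and $Y_{w^-}-Y_w$ otherwise. Each $Y_w$ occurs in at most three of these differences. The last matrix therefore has quadratic form at most $2\cdot6\sum_wY_w^2\le24\|y\|^2$. The ratio of the resulting bounds is $50/\mu=1000k^2\le\kappa$. ∎

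Since $\mathcal Q$ commutes with scaling, we work with $f$ itself from now on.

### C.2 Unfinished Chains Produce Large Entries

**Lemma C.2.** Assume $\mathcal G$, and let $|\pi|=j-1<J$. If $z_\pi(x)\ge3$ and $z_{\pi k}(x)\le3$, then
$$\max_{i\in B_\pi}|\partial_if(x)|\ge\rho_j/(8k).$$

*Proof.* Suppose otherwise. By (C.3), $|\xi_i|\le(2k+1)/\mu\le S$ throughout $B_\pi$, so no coordinate of this block is clipped. Multiply (C.3) by $v_{\pi l,i}/(\rho_jD_j)$ and sum over $i$. On $\mathcal G$, this gives
$$|\mu z_{\pi l}+c_{\pi l}|\le\frac1{8k}+\frac{2k}{8k^2}=\frac3{8k}\qquad(1\le l\le k).\tag{C.4}$$

Let $l_0$ be the largest index with $\varphi_{\pi l_0}=1$. It exists by (C.2). For $l>l_0$ we have $r_{\pi l}<1$, that is, $z_{\pi(l-1)}<z_{\pi l}+5$. Since $z_{\pi k}\le3$, it follows that $z_{\pi l}\le5k$ for all $l\ge l_0$. The sibling terms in $c_{\pi l}$ telescope, so
$$\sum_{l=l_0}^k(\mu z_{\pi l}+c_{\pi l})\le5\mu k^2-1+\frac kK=-\frac34+\frac kK<-\frac38.$$
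This contradicts (C.4). ∎

Call $x$ *$t$-limited* if $|z_w(x)|\le1$ for every node with $\operatorname{ind}(w)\ge t$. Let $f^{-w}$ be $f$ with all terms involving $z_w$ deleted. It does not depend on $v_w$.

**Lemma C.3 (Hidden directions underflow).** Assume $\mathcal G$. Let $w$ be a child of $\pi$ with $|w|=j$, let $1\le t<\operatorname{ind}(w)$, and let $x$ be $t$-limited. Put $Z=\{i\in B_\pi:|\xi_i|\le2S\}$.

1. If $w$ is a first child, or if $z_{w^-}(x)\le3$, then $\nabla f(x)=\nabla f^{-w}(x)$.
2. Otherwise, $\operatorname{ind}(w^-)<t$ and $j<J$. The two gradients agree outside $Z$, and
$$|\partial_if(x)|\le q_j2^{-b}\|\nabla f(x)\|_\infty\qquad(i\in Z).$$

*Proof.* The feature $z_w$ occurs only in $r_w$, $r_{w^+}$ and $r_{w1}$. Since $x$ is $t$-limited, $\varphi_{w^+}=\varphi_{w1}=0$.

If $w$ is a first child, then $\pi\ne\emptyset$ because $\operatorname{ind}(w)>1$. Also $\operatorname{ind}(\pi)=\operatorname{ind}(w)-1\ge t$, so $\varphi_w=0$ by (C.2). If instead $z_{w^-}\le3$, then $r_w\le3+1-4=0$. This proves part 1.

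Now suppose $z_{w^-}>3$. Then $\operatorname{ind}(w^-)<t<\operatorname{ind}(w)$, so $w^-$ has descendants and $j<J$. The difference of the gradients is a multiple of $\nabla r_w$, which is supported on $Z$.

Consider the path $w^-,\ w^-k,\ w^-kk,\dots$ down to a leaf. That leaf has index $\operatorname{ind}(w)-1\ge t$, so its feature is at most $1$. Some node $\pi'$ on the path therefore has $z_{\pi'}\ge3$ and $z_{\pi'k}\le3$. The scales $\rho_j$ increase with $j$, so Lemma C.2 gives
$$\|\nabla f(x)\|_\infty\ge\rho_{j+1}/(8k).$$
For $i\in Z$, equation (C.3) gives $|\partial_if(x)|\le\rho_j(2\mu S+2k)=18k\rho_j$. Part 2 follows from (C.1). ∎

### C.3 Final Lower Bounds

Fix an algorithm with $T=(k-1)k^{J-1}$ queries $x_1,\dots,x_T$, and call its output $x_{T+1}$. We realize SR using independent uniform variables $U_{t,i}\in[0,1]$. At time $t$, coordinate $i$ is rounded away from zero when $U_{t,i}$ is below the probability of doing so.

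**Lemma C.4.** With probability at least $0.97$, the event $\mathcal G$ holds and $x_t$ is $t$-limited for every $t\le T+1$.

*Proof.* Fix a child $w$ of $\pi$, with $|w|=j$, and a time $t\le\min\{\operatorname{ind}(w),T+1\}$. Let $\mathcal B_{t,w}$ be the event that $\mathcal G$ holds, that $x_{t'}$ is $t'$-limited for all $t'<t$, and that $|z_w(x_t)|>1$.

Condition on the coins of the algorithm, all variables $U_{t',i}$, and all $v_{w'}$ with $w'\ne w$. The vector $v_w$ remains uniform. Under SR, if $w^-$ exists and $j<J$, define
$$\mathcal L=\{(t',i):\operatorname{ind}(w^-)<t'<\operatorname{ind}(w),\ i\in B_\pi,\ U_{t',i}\le q_j\}.$$
In all other cases, let $\mathcal L=\emptyset$.

We claim that on $\mathcal B_{t,w}$ the first $t-1$ replies can be reconstructed, without $v_w$, from one string in $\{-1,0,1\}^{\mathcal L}$. Consider a time $t'<t$. Given $x_{t'}$, both the set $Z$ and the applicable part of Lemma C.3 can be determined without $v_w$.

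In part 1, the whole gradient equals $\nabla f^{-w}(x_{t'})$. In part 2, it equals $\nabla f^{-w}(x_{t'})$ outside $Z$, and its maximum absolute entry lies outside $Z$. This determines $\Delta=2^{-b}\|\nabla f(x_{t'})\|_\infty$ and the reply outside $Z$. On $Z$, RN returns zero because $q_j<1/2$. SR returns zero unless $(t',i)\in\mathcal L$, in which case it returns one of $-\Delta,0,\Delta$. This proves the claim.

On $\mathcal B_{t,w}$, the point $x_t$ thus belongs to a set of at most $3^{|\mathcal L|}$ points that does not depend on $v_w$. At each fixed point, Hoeffding's inequality and $|\sigma|\le2S$ give
$$\Pr(|z_w|>1)\le2e^{-D_j/(8S^2)}.$$
When $\mathcal L$ can be nonempty, its size is binomial with at most $2k^{J-j}D_j$ trials and success probability $q_j$. Hence
$$\mathbb E\,3^{|\mathcal L|}\le\exp(4q_jk^{J-j}D_j)=e^{D_j/(16S^2)}.$$
In all cases,
$$\Pr(\mathcal B_{t,w})\le2e^{-D_j/(16S^2)}\le2e^{-4Jk}.$$

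By Hoeffding's inequality again, a given pair of siblings of length $j$ violates $\mathcal G$ with probability at most $2e^{-D_j/(128k^4)}\le2e^{-4Jk}$. There are at most $4k^{2J}$ pairs $(t,w)$ and at most $4k^{2J}$ pairs of siblings. The total failure probability is at most $16(k^2e^{-4k})^J<0.03$. ∎

*Proof of Theorems 4.3 and 4.4.* Let $w$ be the last node of length one. Then $\operatorname{ind}(w)\ge T+1$. On the event of Lemma C.4, we therefore have $z_w(x_{T+1})\le1$.

Since $\nabla f(x^*)=0$ and $z_\emptyset=3$, Lemma C.2 gives $z_w(x^*)>3$. The function $z_w$ is $1$-Lipschitz, so $\|x_{T+1}-x^*\|>2$.

At $x=0$, only the first node has $\varphi\ne0$, and so $\|\nabla f(0)\|=1$. Strong convexity gives $\|x^*\|\le2/\mu=40k^2\le\kappa$. Hence the output is not a $(1/\kappa)$-solution.

Averaging over the vectors $v_w$, there is a fixed choice satisfying $\mathcal G$ on which the algorithm fails with probability at least $0.97$. By Lemma C.1, the corresponding $f/25$ is admissible. Thus $T_{\mathcal Q}>(k-1)k^{J-1}\ge(c\sqrt\kappa)^J$. ∎

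## D Scaling Laws

*Proof of Corollary 4.5.*

**Part 1.** Put $\lambda=\frac12\log\kappa$, and let $J^*$ be the positive root of $\lambda J^2+2bJ=\log d$. Then
$$\lambda J^*=\sqrt{b^2+\lambda\log d}-b.$$
The hypotheses imply $J^*\to\infty$.

Theorem 4.2 applies with $J=\lceil J^*\rceil+1$ and $\varepsilon=1/\kappa$. It gives
$$\log T_{\rm SR}\le\lambda J^*+O\big(\log\kappa+J^*\log\log(\kappa d)\big)=(1+o(1))\lambda J^*.$$
Theorem 4.4 applies with $J=\lfloor J^*-C_1\rfloor$, because
$$2b(J-1)+\lambda J(J-1)+2C_1\lambda J\le2bJ^*+\lambda(J+C_1)^2\le\log d.$$
It gives $\log T_{\rm SR}\ge J(\lambda-O(1))=(1-o(1))\lambda J^*$.

**Part 2.** Theorem 4.3 applies with
$$J=\Big\lfloor\frac{\log d+2b}{2b+C_1\log\kappa}\Big\rfloor.$$
For large $d$, this is at least $1$ and is comparable to $1+\log d/(b+\log\kappa)$. The lower bound follows.

If $b\ge20\log\kappa$, then for large $d$ Theorem 4.1 applies with $J=\lceil(\log d)/b\rceil$. It gives $\log T_{\rm RN}\lesssim J\log\kappa$, as required.

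If $b<20\log\kappa$, use greedy coordinate descent. Let $u=\nabla f(x)$ and $g=\mathcal Q(u)$, and choose $i$ maximizing $|g_i|$. Then $|g_i|=\|u\|_\infty$ and $u_ig_i\ge\|u\|_\infty^2/2$. Subtracting $g_i/2$ from $x_i$ decreases $f$ by at least
$$\frac{\|u\|_\infty^2}{8}\ge\frac{f(x)-f(x^*)}{4\kappa d}.$$
Thus $T_{\rm RN}\lesssim d\kappa\log\kappa$, and $\log T_{\rm RN}\lesssim\log d$. This is the claimed order in this case.

**Part 3.** Let $J=\lceil1/(2\beta)\rceil$. Then $2\beta(J-1)<1<2\beta J$. Since $\log\kappa=o(\log d)$, Theorems 4.1, 4.3 and 4.4 all apply with this $J$ for large $d$. Their constants and logarithmic factors are $\kappa^{o(1)}$, so both complexities equal $\kappa^{J/2+o(1)}$. ∎
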